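# When ARC Beats LRU: Analyzing Adaptive Replacement with Its Original Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Adaptive Replacement Cache* (ARC) divides a cache of size $N$ between a recency list and a frequency list, and tunes the division online. Its designers observed that it beats LRU and matches the best division chosen in hindsight. We prove both observations for large caches under independent requests, provided that the popularity profile is non-uniform and satisfies an explicit condition that we call *wideness*. Zipf's law is wide for every exponent in $(0,1]$ if the catalog is at least 40 times the cache. Under these assumptions the miss rate of ARC converges, from any reachable state, to an explicit limit. No division of the two lists does better in the limit, and LRU does strictly worse.

These results concern ARC with its original learning rate, whereas the existing competitive analysis replaces that rate by 1. We show that the difference also matters in the worst case. The original algorithm can incur $\Omega(N)$ times as many misses as LRU, even when LRU has half the memory, and this order is tight.

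## 1 Introduction

Megiddo and Modha [MM03] introduced ARC with two experimental claims. The first is that it outperforms LRU. The second is that it is **empirically universal**: with no tuning, it performs as well as the same algorithm with its parameter fixed at the best value for the workload. Versions of ARC have since been deployed in storage systems and file systems. To our knowledge, neither claim has been proved in a stochastic model of requests.

The first theoretical analysis is due to Consuegra, Martinez, Narasimhan, Rangaswami, Shao and Vietri [CMN+15]. They set the **learning rate** of ARC to 1 and place the competitiveness ratio of that variant between $N+1$ and $4N$. Since LRU is $N$-competitive [ST85], this measure ranks LRU above ARC. They close by asking for an expected-case analysis that would explain why practice gives the opposite ranking, and they regard this as the more important of their two open questions.

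We give such an analysis for the unmodified algorithm, in the **independent reference model** with a wide popularity profile. Informally, a profile is wide if a stretch of requests to $2N$ distinct pages contains more than $N$ pages that are requested only once, even after any fixed $2N$ pages are disregarded.

The explanation has two parts.

- In equilibrium, each page leaves the frequency list as often as it is promoted from the recency list, and promotion favors popular pages. So even the last pages of the frequency list are more popular, on average, than the first pages of the recency list.
- The original learning rate makes ARC compare the *average* popularities of its two history lists. This comparison drives the adaptive parameter to the optimal division.

The main difficulty is to prove that the equilibrium is reached. The two lists feed each other with delays that depend on their contents, so they could in principle oscillate forever. We rule this out with a potential function.

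Our contributions are as follows.

1. For wide, non-uniform profiles we determine the miss rate of ARC as $N\to\infty$. We prove that it is asymptotically optimal among all divisions of the two lists, and strictly below that of LRU (Theorem 2).
2. We verify wideness for a range of Zipf profiles. For exponents in $(0,1)$, as the ratio of catalog to cache grows, the limiting hit rate of ARC approaches that of the best online policy, while LRU obtains a vanishing fraction of it (Theorem 3).
3. We show that the original ARC has pathological request sequences, and that its worst-case ratio to LRU is linear in $N$ (Theorem 1).

| Learning rate | Requests | Compared with | Result | Ref. |
|---|---|---|---|---|
| 1 | arbitrary | OPT | ratio between $N+1$ and $4N$ | [CMN+15] |
| original | arbitrary | LRU of size $M$, $6\le M\le N$ | ratio at least $(M-2)/2$ | Thm. 1 |
| original | arbitrary | LRU of size $N$ | ratio at most $N+3$ | Thm. 1 |
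| original | independent, wide, non-uniform | best division | equal as $N\to\infty$ | Thm. 2 |
| original | independent, wide, non-uniform | LRU of size $N$ | strictly better as $N\to\infty$ | Thm. 2 |

*Table 1: Summary of results.*

Section 2 describes the algorithms and earlier work. Section 3 treats the worst case, Section 4 treats independent requests, and Section 5 lists what remains open.

## 2 Previous Work on ARC and Stochastic Caching

**The LRU Algorithm.** LRU holds the $N$ most recently requested pages.

**The ARC Algorithm.** ARC keeps a *directory* of at most $2N$ page names in two lists $L_1$ and $L_2$, each sorted with the most recent page first. List $L_j$ consists of a cached prefix $T_j$ and a history suffix $B_j$. The sizes of these lists are $\ell_j,t_j,b_j$. Once the directory has $N$ pages, $t_1+t_2=N$.

A real parameter $p\in[0,N]$ is the target for $t_1$. A request in $B_1$ raises $p$ by $\delta_1$, and a request in $B_2$ lowers it by $\delta_2$, with truncation at $0$ and $N$. Here

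$$\delta_1=\max\{1,b_2/b_1\},\qquad \delta_2=\max\{1,b_1/b_2\}.$$

Throughout, ARC means this algorithm, whose pseudocode is in the Appendix. The variant in [CMN+15] has $\delta_1=\delta_2=1$. Failures of ARC's adaptation have been reported in the systems literature; see [XNM+26].

**The Directory and Its Splits.** As Megiddo and Modha observed, the directory does not depend on $p$. A requested page that is in the directory moves to the front of $L_2$. Any other request is a *full miss*. It *drops* the last page of $L_1$ if $\ell_1=N$, and otherwise drops the last page of $L_2$ if $\ell_1+\ell_2=2N$. The requested page then goes to the front of $L_1$.

The *$k$-split* is the cache consisting of the first $k$ pages of $L_1$ and the first $N-k$ pages of $L_2$. A full ARC cache is always a split, under any learning rate and also when $p$ is fixed. By the following observation from [MM03], so is a full LRU cache.

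**Lemma 1.** *When a page is dropped, at least $N$ other pages have been requested since its last request, counting the current request.*

*Proof.* Its list has at least $N-1$ more recent pages, and the current page is not among them. ∎

**Other Stochastic Analyses.** Under independent requests, the optimal online policy keeps the most popular pages [ADU71]. Fagin [Fag77] found the limiting miss ratio of LRU by replacing the cache with a fixed lifetime for each page; see also [CTW02, JNT17]. We use his scaling and this idea of a characteristic time.

Approximations of the same kind exist for multi-list policies [GLM16, GV17] and for CLOCK [WDV26]. Gast and Van Houdt [GV17] also prove fluid limits for LRU($m$) and $h$-LRU. Other results in this model include an optimality property of LRU-$K$ [OOW93] and competitive bounds for LRU and LFU [KLNP26]. None of these works analyzes ARC.

## 3 Lower Bound on the Ratio of ARC to LRU

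We first show that a comparison favorable to ARC needs some assumption about the requests. All caches in this section start empty.

**Theorem 1.** *Let $6\le M\le N$. There is an infinite request sequence on which, after a finite prefix, ARC with cache size $N$ misses $M-2$ times per round, while LRU with cache size $M$ misses at most twice per round. Conversely, on every sequence, ARC misses at most $N+3$ times as often as LRU with cache size $N$.*

*Proof.* Put $k=M-3$. Table 2 shows the first configuration of a round and the result of each step.

| After step | Request | $p$ | $t_1$ | $t_2$ | $b_1$ | $b_2$ |
|---|---|---|---|---|---|---|
| 0 | | $N-k+2$ | $N-k$ | $k$ | 0 | $N$ |
| 1 | a new page | $N-k+2$ | $N-k+1$ | $k-1$ | 0 | $N$ |
| 2 | first page of $B_2$ | $N-k+1$ | $N-k$ | $k$ | 1 | $N-1$ |
| 3 | the page in $B_1$ | $N$ | $N-k$ | $k$ | 0 | $N$ |
| 4 | first page of $B_2$, $k-2$ times | $N-k+2$ | $N-k$ | $k$ | 0 | $N$ |

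*Table 2: One round of the lower bound.*

To reach the first configuration, request $2N$ new pages, each twice in succession. This gives $t_2=b_2=N$ and $p=0$. Then request a new page $y$, the first page of $B_2$, and $y$ again. Now $t_2=b_2=N$ and $p=N-1$. Finally, request $N-k$ new pages, and then the first page of $B_2$ a total of $k-3$ times.

In Step 2 of a round, $p$ becomes equal to $t_1$, so a page moves from $T_1$ to $B_1$. In Step 3, $\delta_1=N-1$. Every replacement outside Step 2 acts on $T_2$. All $k+1$ requests of the round are misses for ARC.

Consider a page $x$ requested in Step 2 or 4 of the third or a later round. Its position in $L_2$ is at most $k+1$. Since its previous request, each request of Steps 3 and 4 has pushed it back by one position, so there have been at most $k$ of them. There have therefore been at most two requests of Step 1, because three would enclose $2(k-1)>k$ requests of Steps 3 and 4. Every other page requested in this period precedes $x$ in $L_2$. Thus at most $k+2$ distinct pages have intervened, and LRU with size $k+3$ has a hit.

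For the converse, let $F$ be the number of misses of LRU with size $N$. By Lemma 1, full misses are LRU misses. So are requests in $B_2$ made when $t_1=0$. These two kinds number at most $F$ together. There are at most $F$ requests in $B_1$, and hence at most $NF$ requests in $B_2$ that leave $p$ positive. Each remaining request in $B_2$ moves a page from $T_1$ to $B_1$, which happens at most $F$ times. ∎

OPT does at least as well as LRU. So the bound $12N/(N-M+1)$ against OPT with size $M$, stated in [CMN+15] for learning rate 1, has no analogue of the same order for the original algorithm.

## 4 Analyzing ARC on Independent Requests

### 4.1 The model and the approach

A *profile* is a nonincreasing function $f:(0,\infty)\to[0,\infty)$ with $\int_1^\infty f<\infty$, whose support has length greater than 2. For cache size $N$, page $i\ge1$ is requested by a Poisson process of rate $\lambda_i=f(i/N)$, independently of the other pages. Successive requests are thus independent and identically distributed.

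Write $\lambda(S)=\sum_{i\in S}\lambda_i$. The *miss rate* of a cache is the total rate of the pages outside it. It is proportional to the conditional probability that the next request misses.

An integral without limits is over $x$ in the support of $f$. A time window of length $s$ contains about $n(s)N$ distinct pages, where

$$n(s)=\int(1-e^{-fs}).$$

Define $\theta_1$ and $\theta_2$ by $n(\theta_j)=j$, and put $h=\theta_2/2$. Concavity of $n$ gives $\theta_1\le h$. The profile is **wide** if

$$\inf_{|S|\le2}\ \int_{x\notin S}\theta_2f\,e^{-\theta_2f}\,dx>1,\tag{1}$$

where $|S|$ is Lebesgue measure.

To guess the equilibrium, suppose that an unrequested page survives for time $\sigma$ in $L_1$ and for time $\tau$ in $L_2$. After a full miss, a page is promoted with probability $u=1-e^{-f\sigma}$. After any other request, it is dropped before its next request with probability $v=e^{-f\tau}$. Its stationary probabilities of being outside the directory, in $L_1$ and in $L_2$ would then be

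$$\pi_0=\frac v{u+v},\qquad \pi_1=\frac{uv}{u+v},\qquad \pi_2=\frac{u(1-v)}{u+v}.$$

We define $\sigma$ and $\tau$ by

$$\int\pi_1=\int\pi_2=1,\tag{2}$$

and put

$$\mu_{\rm ARC}=\int f(1-\pi_2),\qquad \mu_{\rm LRU}=\int fe^{-f\theta_1},\qquad \rho_1=\frac{\int f^2\pi_0}{\int f\pi_0},\qquad \rho_2=\frac{\int f^2\pi_1}{\int f\pi_1}.$$

**Theorem 2.** *Let $f$ be wide and not almost everywhere constant on its support. Then (2) has a unique solution, and $\rho_1<\rho_2$. Start ARC at time 0 in any reachable state, and let $s_N\to\infty$ arbitrarily. At time $s_N$ the following hold, with error terms that are $o(N)$ in probability.*

*(a) Both $p$ and $t_1$ are $o(N)$, and the miss rate of ARC is $N\mu_{\rm ARC}+o(N)$.*

*(b) Simultaneously for all $0\le k\le\ell_1$, the miss rate of the $k$-split is at least $N\mu_{\rm ARC}+(\rho_2-\rho_1)k-o(N)$.*

*(c) The miss rate of LRU is $N\mu_{\rm LRU}+o(N)$, and*

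$$\mu_{\rm LRU}-\mu_{\rm ARC}\ \ge\ (\rho_2-\rho_1)\int\pi_0\,(1-e^{-f\theta_1})\ >\ 0.$$

Part (b) is the universality statement. It covers every fixed $p$ and every other rule for tuning $p$. The formula for $\mu_{\rm LRU}$ is Fagin's. If $\int f<\infty$, bounded convergence shows that the long-run expected miss ratios tend to $\mu_{\rm ARC}/\int f$ and $\mu_{\rm LRU}/\int f$.

The proof uses two potential functions. The first shows that the directory approaches the equilibrium (Section 4.4). The second shows that $p$ then approaches zero (Section 4.6).

### 4.2 The equilibrium

We will use Chebyshev's association inequality in the following form. Multiplying a weight by an increasing function of $f$ cannot lower the weighted mean of a nondecreasing function of $f$.

In equilibrium, the pages whose last request was $a$ time units ago have the following weights in $L_1$ and $L_2$:

$$w_1(a)=\pi_0fe^{-fa},\qquad w_2(a)=(1-\pi_0)fe^{-fa}=\pi_1fe^{f(\tau-a)}.\tag{3}$$

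**Lemma 2.** *Equation (2) has a unique solution, and it satisfies $\sigma<\theta_2\le\tau$ and $\rho_1<\rho_2$. Moreover, for $A\ge0$, the function $z=\int_\sigma^Aw_1(a)\,da$ satisfies*

$$\int f|z|\le\frac{\ln2}{\tau}\int|z|.\tag{4}$$

*Proof.* The function $1-\pi_0$ increases strictly with both $\sigma$ and $\tau$, while $\pi_1$ increases with $\sigma$ and decreases with $\tau$. This gives uniqueness.

For $0<\sigma\le\theta_2$ there is a unique $\tau\ge\theta_2$ with $\int(1-\pi_0)=2$, and it depends continuously on $\sigma$. As $\sigma\to0$, we have $\int\pi_1\le n(\sigma)\to0$. At $\sigma=\theta_2$ we have $\int\pi_1=\int\pi_0u\ge\int\pi_0\theta_2fe^{-\theta_2f}$. The last integral exceeds 1, since the infimum in (1) is unchanged when $S$ is replaced by a fractional set of mass 2, here $1-\pi_0$. Hence a solution exists.

Since $\pi_1=\pi_0u$, where $u$ increases strictly with $f$ and $f$ is not constant, $\rho_1<\rho_2$.

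The $w_1(a)$-mean of $f$ decreases with $a$. So its mean over the ages between $A$ and $\sigma$ is at most its mean over $[0,\sigma]$, which is $\int f\pi_1$. Finally, $\pi_2=\pi_1(e^{f\tau}-1)$ gives $\int\pi_1e^{f\tau}=2$. Jensen's inequality yields $\tau\int f\pi_1\le\ln2$. ∎

### 4.3 Preliminary bounds on the directory

Shift time so that $s_N$ becomes 0. We write *whp* for "with probability tending to 1". An estimate holds *uniformly* if, for each fixed bounded time interval, it holds whp at all times in that interval. Earlier estimates can thus be applied on larger intervals.

A request has *label* 1 if it is a full miss, and label 2 otherwise. A page carries the label of its last request, and its *age* is the time since that request. Whenever a page is dropped from $L_j$, set $c_j$ to the time of its last request. Then $c_j(t)$ is nondecreasing, and $L_j$ consists of the pages with label $j$ and age less than $A_j(t)=t-c_j(t)$. Let $U$ be the set of pages outside the directory.

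**Reduction to bounded rates.** We need laws of large numbers for two kinds of sums. The first has bounded terms and runs over pages requested in a bounded interval. The second adds $\lambda_i$ or $\lambda_i^2$ over pages that have a request-free stretch of some fixed length in a bounded interval.

In both cases, the contribution of page $i$ is bounded at all times by a variable of mean $O(\min\{\lambda_i,1\})$. So the pages with $i/N\notin[\eta,1/\eta]$ contribute an arbitrarily small multiple of $N$ in expectation when $\eta$ is small. The remaining pages have bounded rates, and whp they receive $O(\delta N)$ requests in each subinterval of fixed length $\delta$. It therefore suffices to treat these pages at finitely many times and age thresholds. For sums determined by the requests alone, the terms are independent and the variance is $O(N)$.

**Lemma 3.** *There are constants $K\ge\tau$ and $\gamma>0$, depending only on $f$, such that uniformly:*

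1. *$\ell_1+\ell_2=2N$, $\ h-o(1)\le A_1\le2h$, and $2h-o(1)\le A_2\le K$;*
2. *$\lambda(L_1)\le KN$ and $\lambda(U)-\lambda(L_1)\ge\gamma N$;*
3. *$\ell_1\ge N-\sqrt N$.*

*Proof.* By Lemma 1, a full miss is preceded by a stretch of length at least $\theta_1-o(1)$ with no request for that page.

*Part 1.* Inequality (1) remains true with a slightly smaller $\theta'$ in place of $\theta_2$. Fix $t$ and condition on the directory at time $t-\theta'$. Whp, more than $N$ pages outside it are requested exactly once by time $t$. They all have label 1, so one of them has been dropped, and $A_1(t)\le\theta'$. By monotonicity of $c_1$, $A_1$ is uniformly bounded by a constant smaller than $\theta_2$.

The support of $f$ has length greater than 2. So in a long enough fixed window, whp more than $2N$ pages receive two requests less than $\theta_1/2$ apart. They all enter $L_2$, and one of them is dropped. Hence the directory is full and, by monotonicity of $c_2$, $A_2\le K$ uniformly. The oldest of the $2N$ directory pages has age at least $\theta_2-o(1)$, so it lies in $L_2$. This gives the lower bound on $A_2$.

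When a page of age $a$ is dropped from $L_1$, there are $N$ pages of age at most $a$ whose last request followed a request-free stretch of length $\theta_1-o(1)$. The number of pages with these two properties is $(n(\theta_1+a)-n(\theta_1)+o(1))N$. Thus $a\ge\theta_2-\theta_1-o(1)\ge h-o(1)$.

*Part 2.* By Part 1, a full miss follows a request-free stretch of length $h-o(1)$. Therefore

$$\lambda(L_1)\le N\int fe^{-fh}(1-e^{-2fh})+o(N),\qquad \lambda(U)\ge N\int_2^\infty f-o(N).$$

With $y=\theta_2f$, the difference of the two integrals, multiplied by $\theta_2$, is at least

$$\int_2^\infty ye^{-y}\,dx-\frac2e\int_0^2(1-e^{-y})\,dx.$$

The first integral exceeds 1 by (1). The second is less than 1, because $\int(1-e^{-y})=2$ and $1-e^{-y}\ge ye^{-y}$. So the difference is positive.

*Part 3.* The deficit $Q=N-\ell_1$ rises by one at rate $\lambda(L_1)$ and, when positive, falls by one at rate $\lambda(U)$. While Part 2 holds and $Q>0$, the process $e^{\beta Q+\beta'Nt}$ is a supermartingale for small constants $\beta,\beta'>0$. So $Q$ reaches 0 within bounded time whp. Each of the $O(N)$ later excursions reaches $\sqrt N$ with probability $O(e^{-\beta\sqrt N})$. ∎

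### 4.4 Analyzing the directory using a potential function

We first solve the deterministic equations that will describe the limit. For a function $g(t,x)$, write

$$\langle g\rangle_a^b(t,x)=\int_a^bfe^{-fs}g(t-s,x)\,ds,$$

with the usual sign convention when $b<a$. Below, $D$ represents membership in the directory.

**Lemma 4.** *Let $D(t,x)\in[0,1]$ and $h\le A_1(t)\le2h\le A_2(t)\le K$ be measurable and defined for all real $t$. Put $P_1=\langle1-D\rangle_0^{A_1}$ and $P_2=\langle D\rangle_0^{A_2}$. Suppose that almost everywhere*

$$D=P_1+P_2,\qquad\int P_1=\int P_2=1.\tag{5}$$

*Then $D=1-\pi_0$, $A_1=\sigma$ and $A_2=\tau$ almost everywhere.*

*Proof.* Rescale time and rates so that $\tau=1$. Then $h\le1/2$. Put $r=\ln2$ and

$$d=D-(1-\pi_0),\qquad z_1=\langle\pi_0\rangle_\sigma^{A_1},\qquad z_2=\langle D\rangle_1^{A_2}.$$

At each time, each $z_j$ has a single sign as $x$ varies. We have $P_1-\pi_1=z_1-\langle d\rangle_0^{A_1}$ and $P_2-\pi_2=z_2+\langle d\rangle_0^1$. Hence

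$$d=z_1+z_2+\langle d\rangle_{A_1}^1,\qquad \int z_1=\int\langle d\rangle_0^{A_1},\qquad \int z_2=-\int\langle d\rangle_0^1,\qquad\int d=0.\tag{6}$$

Let $z_j^\pm$ be the positive and negative parts of $z_j$. Define $d_+,d_-\ge0$ as the bounded solutions of

$$d_\pm=z_1^\pm+z_2^\pm+\langle d_\pm\rangle_{A_1}^1.\tag{7}$$

The operator on the right has supremum norm at most $e^{-fh}-e^{-f}$, which is bounded away from 1. So these solutions exist and are unique, and $d=d_+-d_-$. Like the $z_j$, they are bounded by $Cfe^{-f/C}$ for a constant $C$. This justifies the integrations and differentiations below.

Put $y_\pm=\langle d_\pm\rangle_0^{A_1}$ and $m_\pm=\langle d_\pm\rangle_0^1$. The potential function is

$$\boxed{V(t)=\max\Big\{\int m_+,\ \int m_-\Big\}.}$$

It is bounded and Lipschitz.

**Step 1: The change in potential.** Suppose that $V(t)=\int m_+$; the other case is symmetric. By (6), $\int z_2\le0$, so $z_2^+=0$. Also by (6), $\int z_1^+\le\int y_+$. Equation (7) becomes $d_+=z_1^++m_+-y_+$, and so

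$$\int d_-=\int d_+\le V(t).\tag{8}$$

Next,

$$\partial_tm_+=f(d_+-m_+)-fe^{-f}d_+(t-1)\le f(z_1^+-y_+).$$

By (4), for almost every such $t$,

$$V'(t)\le\int(r-f)\,y_+.\tag{9}$$

**Step 2: A bound that does not depend on the page.** We claim that there are $c>0$ and a function $k\ge0$ on $[0,1]$, depending only on $h$, with $\int_0^1k\le0.98$, such that

$$(r-f)y_\pm+c\,m_\pm\le c\int_0^1k(a)\,d_\pm(t-a)\,da.\tag{10}$$

We prove this by bounding the coefficient of $d_\pm(t-a)$ on the left.

*Case 1: $h\ge1/12$.* Take $c=1$. For $a\le A_1$ the coefficient is $(1+r-f)fe^{-fa}$. Since $1+r-f\le2e^{-f}$, it is at most

$$\frac2{e(1+a)}\le\min\Big\{\frac2e,\frac1{ea}\Big\}.$$

For $a>A_1\ge1/12$ the coefficient is $fe^{-fa}\le1/(ea)$. So we may take $k=2/e$ on $[0,1/12]$ and $k=1/(ea)$ elsewhere. Its integral is $(1/6+\ln12)/e<0.98$.

*Case 2: $h<1/12$.* Take $c=h$ and put $R=0.7+h$. The left side of (10) is at most

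$$(R-f)^+y_\pm-(f-R)^+y_\pm+h(m_\pm-y_\pm).$$

We have $y_\pm\ge\langle d_\pm\rangle_0^h$ and, by (7), $d_\pm\ge\langle d_\pm\rangle_{2h}^1$. Substituting the second inequality into the first gives

$$y_\pm\ge hf\int_{2h}^1\beta(a)\,fe^{-fa}d_\pm(t-a)\,da,\qquad \beta(a)=\min\{a/h-2,\,1\}.$$

Use this in the negative term. The resulting coefficient, divided by $h$, is bounded as follows.

- For $a\le h$, it is at most $R^2/(4h)\le0.154/h$.
- For $h<a\le2h$, it is at most $\max\{0.154/h,\,1/(ea)\}=1/(ea)$.
- For $a>2h$, it equals $fe^{-fa}\big(1-\beta f(f-R)^+\big)$.

The last expression is at most $Re^{-Ra}$ when $f\le R$, since $Ra<1$. When $f=R+s$ with $s>0$, it is at most

$$Re^{-Ra}+\max_{s\ge0}\big(s-\beta s(R+s)^2\big).$$

For $a\ge3h$ this maximum is at most $\max_s(0.51s-1.4s^2)<0.05$. For $2h<a<3h$ it is at most $\max_{s\ge0}(s-\beta s^3)\le0.385\,\beta^{-1/2}$, whose integral over that range is $0.77h$. These bounds define $k$, and

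$$\int_0^1k\le0.154+\frac{\ln2}e+\big(e^{-2hR}-e^{-R}\big)+0.77h+0.05.$$

Here $e^{-2hR}\le1-1.3h$ and $e^{-R}\ge0.496-0.5h$. The total is at most $0.963$, which proves the claim.

**Step 3: The potential vanishes.** By (8), (9) and (10),

$$V'+cV\le0.98\,c\,\sup V.$$

As in Halanay's inequality [Hal66], multiply by $e^{ct}$ and integrate from $-\infty$. This gives $\sup V\le0.98\sup V$, so $V=0$. Now (8) gives $d_\pm=0$, and (7) gives $z_1=z_2=0$. Thus $A_1=\sigma$ and $A_2=\tau$. ∎

We now return to the random directory.

**Lemma 5.** *Uniformly, $A_1=\sigma+o(1)$, $A_2=\tau+o(1)$, and*

$$\sum_{i\in U}\lambda_i^q=N\int f^q\pi_0+o(N)\qquad(q=1,2).$$

*Let $\varphi(\lambda)$ be $1$, $\lambda$, or $\min\{\lambda,\Lambda\}$ for a constant $\Lambda$. Uniformly, and for all intervals $J\subseteq[0,K]$, the sum of $\varphi(\lambda_i)$ over the pages with label $j$ and age in $J$ is*

$$N\int_J\Big(\int\varphi(f)\,w_j(a)\Big)da+o(N).$$

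*When $j=2$ and $\varphi(\lambda)=\lambda$, we require $J$ to be bounded away from 0.*

*Proof.* Fix a label $j$ and times $s_1<s_2\le t$. Let $X_i(s)$ indicate that the last request for page $i$ up to time $s$ lies in $(s_1,s_2]$ and has label $j$. Let $\chi_i(s)$ indicate that $s\in(s_1,s_2]$ and that a request for $i$ at time $s$ would have label $j$. If $\Pi_i$ is the request process of page $i$, then $dX_i=(\chi_i-X_i(s-))\,d\Pi_i$. Hence

$$X_i(t)=\int_{s_1}^{s_2}\lambda_ie^{-\lambda_i(t-s)}\chi_i\,ds+\int_{s_1}^te^{-\lambda_i(t-s)}\big(\chi_i-X_i(s-)\big)(d\Pi_i-\lambda_i\,ds).\tag{11}$$

The last terms are martingale integrals with variance at most $\lambda_i(t-s_1)$. They are orthogonal for different pages.

Let $D^N(t,x)$ indicate that page $\lceil xN\rceil$ is in the directory. Let $\phi$ be bounded and piecewise monotone, with compact support in $(0,\infty)$. By (11) and the reduction in Section 4.3, uniformly and for all $J$,

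$$\frac1N\sum_{i:\ \text{label 2, age in }J}\phi(i/N)=\int\phi\int_Jfe^{-fa}D^N(t-a,x)\,da\,dx+o(1).\tag{12}$$

The same holds for label 1 with $1-D^N$ in place of $D^N$.

Any subsequence of values of $N$ has a further subsequence on which Lemma 3 and (12) hold almost surely, for countably many time intervals and functions $\phi$. We include the indicators of rational intervals among these $\phi$. Fix an outcome. By weak-* compactness in $L^\infty$ and Helly's selection theorem, the triples $(D^N,c_1,c_2)$ have limit points along every subsequence.

By (12), each limit point satisfies $D=P_1+P_2$. By Lemma 3 and the reduction to bounded rates, it satisfies the remaining hypotheses of Lemma 4. So there is only one limit point: $D^N\to1-\pi_0$ weak-*, $c_1(t)\to t-\sigma$ and $c_2(t)\to t-\tau$. The last two limits are locally uniform because the $c_j$ are monotone.

Substitute these limits into (12). The convergence is uniform in $t$ and $J$, since the kernels form a compact set in $L^1$. Sums over $U$ follow by taking complements among the pages with $i/N\in[\eta,1/\eta]$. Letting $\eta\to0$ completes the proof. ∎

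### 4.5 Comparing the two lists

Fix constants $\rho_1<\rho<\rho'<\rho_2$.

**Lemma 6.** *There is a constant $\Lambda$ such that uniformly:*

1. *every prefix $S$ of $L_1$ has $\lambda(S)\le\rho_1|S|+o(N)$;*
2. *every suffix $S$ of $L_2$ has $\sum_{i\in S}\min\{\lambda_i,\Lambda\}\ge\rho'|S|-o(N)$;*
3. *every suffix $S$ of $L_1$ has $\lambda(S)\le\rho|S|+N^{2/5}$.*

The smaller error in Part 3 is needed because $\delta_1$ is large when $B_1$ is short.

*Proof.* By (3), the $w_1(a)$-mean of $f$ is at most $\rho_1$. For $a\le\tau$, the $w_2(a)$-mean of $\min\{f,\Lambda\}$ is at least its mean under the weight $\pi_1f$, which tends to $\rho_2$ as $\Lambda\to\infty$. Parts 1 and 2 follow from Lemma 5.

For Part 3, let $\tilde O$ hide powers of $\log N$. Whp, no page with $\lambda_i>\log^2N$ has a request-free stretch of length $h/2$ in the time interval considered. Such pages are never in $U$ or $L_1$, and we ignore them. The other pages have total rate $\tilde O(N)$. Cut time into blocks of length $N^{-2/3}$. Whp, each block contains $\tilde O(N^{1/3})$ requests, and each interval of length $1/N$ contains $\tilde O(1)$.

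Fix a block $(s_1,s_2]$ and a multiple $t\ge s_2$ of $1/N$. Apply (11), with $j=1$, to $Z=\sum_i(\lambda_i-\rho)X_i(t)$. For all $\lambda,a\ge0$ we have $(\lambda-\rho)e^{-\lambda a}\le(\lambda-\rho)e^{-\rho a}$. So the first terms of (11) contribute at most

$$\int_{s_1}^{s_2}e^{-\rho(t-s)}\sum_{i\in U(s)}\lambda_i(\lambda_i-\rho)\,ds\le-c_0N^{1/3}$$

for a constant $c_0>0$, by Lemma 5 and $\rho>\rho_1$.

The martingale part has jumps $\tilde O(1)$. Its predictable variation is $\tilde O(N^{1/3})$, because $\sum_iX_i(s)$ never exceeds the number of requests in the block. We use Freedman's inequality in continuous time [vdG95]: a martingale starting at 0 with jumps bounded by $j_0$ reaches $x$, while its predictable variation is at most $v_0$, with probability at most $\exp(-x^2/(2v_0+2j_0x))$. Take $x=N^{1/4}$. A union bound shows that whp $Z\le-c_0N^{1/3}/2$ for all the polynomially many blocks and grid times. Between grid times $Z$ changes by $\tilde O(1)$, so it remains negative.

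A suffix of $L_1$ consists of the pages with label 1 whose last request lies in some time interval. That interval is a union of whole blocks ending by the latest grid time, and of pieces of at most three other blocks. In $\lambda(S)-\rho|S|$, the whole blocks contribute negatively and the pieces contribute $\tilde O(N^{1/3})$. ∎

### 4.6 Analyzing the adaptive parameter

Put $b^*=\max\{b_1,b_2\}$. In a full directory $N/2\le b^*\le N$ and $b_2\ge t_1$. Away from the boundaries, $p$ has drift

$$b^*\Big(\frac{\lambda(B_1)}{b_1}-\frac{\lambda(B_2)}{b_2}\Big),$$

which Lemma 6 makes negative when both history lists are long. The potential below also handles short history lists and the lag between $p$ and $t_1$.

**Lemma 7.** *At time 0, $\max\{p,t_1\}/N\to0$ in probability.*

*Proof.* Call a state *good* if it satisfies the estimates of Lemmas 3, 5 and 6, with fixed deterministic error terms. For any fixed $T$, these terms can be chosen so that whp every state in $[-T,0]$ is good.

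Fix $0<\varepsilon<1/4$. Put $C=(\rho+1)/\gamma$ and $\varepsilon'=\min\{\varepsilon/4,\ \varepsilon/(2C)\}$. Let $g(s)=0$ for $s\le1$, and let $g'(s)=\min\{(s-1)/\sqrt N,\,1\}$ for $s\ge1$. The potential function is

$$\boxed{\Phi=\Psi+\Gamma,\qquad\Psi=p+g(t_1-p),\qquad\Gamma=\frac{C\,\big((2\varepsilon'N-t_1)^+\big)^2}{2\varepsilon'N}.}$$

The term $\Psi$ is nondecreasing in $p$ and in $t_1$. For large $N$,

$$\max\{p,t_1\}-\sqrt N\le\Psi\le\max\{p,t_1\},\qquad0\le\Gamma\le\varepsilon N.$$

**Step 1: Upward jumps in a good state.** Cache hits and requests in $B_2$ cannot raise $\Psi$. Neither can a full miss, since it raises $t_1$ only when $t_1\le p$. A request in $B_1$ raises $\Psi$ by at most

$$\min\{\delta_1,\,N-\Psi\}\le\min\{N/b_1,\ b_1+2\sqrt N\}\le3\sqrt N.$$

By Part 3 of Lemma 6, these requests contribute at most $\rho b^*+3N^{9/10}$ to the drift of $\Psi$. Any request changes $\Gamma$ by $O(1)$.

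**Step 2: The drift in a good state with $\Phi\ge2\varepsilon N$.** Here $\Psi\ge\varepsilon N$. We first consider $\Gamma$. It can change only if $t_1<2\varepsilon'N+1$, and then $p\ge\varepsilon N$. In that situation a full miss raises $t_1$ by one, and a hit in $T_1$ lowers it by one.

The only other request that can change $t_1$ is a request in $B_2$ that lowers $p$ to at most $t_1$. This requires $b_2=O(1)$, and hence $t_1<\varepsilon'N$. Such a request lowers $\Psi$ by $\Omega(N)$, so it lowers $\Phi$. Apart from these requests, the drift of $\Gamma$ is at most

$$\Gamma'(t_1)\big(\lambda(U)-\lambda(T_1)\big)+O(1)\le\Gamma'(t_1)\,\gamma N+O(1).\tag{13}$$

Note that $\Gamma'\le0$ everywhere, and that $\Gamma'(t_1)\le-C$ for $t_1\le\varepsilon'N$.

In particular, no request in $B_2$ raises $\Phi$. To bound from above the drift of a nondecreasing function of $\Phi$, we may therefore reduce the rates of these requests. In Case 1 we reduce them to zero. In Cases 2 and 3 we reduce them to $\min\{\lambda_i,\Lambda\}$.

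*Case 1: $t_1<\varepsilon'N$.* By Step 1 and (13), the drift is at most $\rho N-C\gamma N+o(N)=-N+o(N)$.

In the other two cases $b_2\ge\varepsilon'N$, so $\delta_2\le1/\varepsilon'$. A request in $B_2$ then changes $\Psi(p,t_1)$ to $\Psi(p-\delta_2,\,t_1-1)$. Indeed, if $t_1$ does not decrease, then $g$ vanishes at the relevant arguments. If $p$ is truncated at 0, then $t_1\ge\varepsilon N$ and $\Psi$ is locally independent of $p$.

*Case 2: $t_1\ge\varepsilon'N$ and $b_1\le b_2$.* Here $\delta_2=1$, so a request in $B_2$ lowers $\Psi$ by exactly 1. By Step 1 and Part 2 of Lemma 6, the drift is at most $(\rho-\rho')b^*+o(N)$.

*Case 3: $t_1\ge\varepsilon'N$ and $b_1>b_2$.* Here $\delta_1=1$. Put $\zeta=g'(t_1-p)\in[0,1]$, and recall that $g''\le N^{-1/2}$. A request in $B_1$ raises $\Psi$ by at most $1-\zeta+o(1)$. A request in $B_2$ lowers it by $(1-\zeta)\delta_2+\zeta-o(1)$. The drift is at most

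$$(1-\zeta)(\rho-\rho')\,b^*-\zeta\rho'b_2+o(N).$$

In all three cases, for large $N$, the drift is at most $-cN$ with $c>0$ independent of $T$. The sum of the rates times the squared jump bounds is $O(N^{3/2})$. For requests in $B_1$ this follows from Step 1. The other jumps that we counted are bounded and have total rate $O(N)$.

**Step 3: Convergence.** Let $W=((\Phi-3\varepsilon N)^+)^2$. If $\Phi<2\varepsilon N$ in a good state, no single request makes $W$ positive. Otherwise, a change of at most $\Delta$ in $\Phi$ changes $W$ by at most $2\sqrt W\Delta+\Delta^2$. Since $\Phi\le2N$, the drift of $W$ in any good state is at most

$$-2cN\sqrt W+O(N^{3/2})\le-cW+O(N^{3/2}).$$

Apply Dynkin's formula to $e^{ct}W$, from time $-T$ until the first state that is not good. We obtain

$$\mathbb E\big[W(0);\ \text{all states in }[-T,0]\text{ are good}\big]\le4N^2e^{-cT}+O(N^{3/2}).$$

Hence $\limsup_N\Pr[\Phi(0)>4\varepsilon N]\le4e^{-cT}/\varepsilon^2$. Let $T\to\infty$, and then $\varepsilon\to0$. ∎

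**Wrapping up the proof of Theorem 2.** The miss rate of the $k$-split is

$$\lambda(U)+\lambda(L_1)-\lambda(S_1)+\lambda(S_2).$$

Here $S_1$ is the prefix of $L_1$ of length $k$, and $S_2$ is the suffix of $L_2$ of length $\ell_2-N+k$. This length lies between $k$ and $k+\sqrt N$. By Lemma 5, the first two terms sum to $N\mu_{\rm ARC}+o(N)$. Parts 1 and 2 of Lemma 6 give (b), since $\rho'$ can be arbitrarily close to $\rho_2$.

For ARC, $k=t_1=o(N)$ by Lemma 7. Then $\lambda(S_1)=o(N)$. By Lemma 5, all pages of $S_2$ have age $\tau-o(1)$, and so $\lambda(S_2)=o(N)$. This proves (a).

LRU holds the pages up to an age threshold $\theta_1+o(1)$, which gives its miss rate. By Lemma 1 it is a $k$-split, and by Lemma 5 it has $k=N\int\pi_0(1-e^{-f\theta_1})+o(N)$. So (b) implies (c). ∎

### 4.7 Zipf profiles

Zipf's law is a standard model of web requests [BCF+99]. With exponent $\alpha$ and a catalog of $\kappa N$ pages, its profile is $f(x)=x^{-\alpha}$ on $(0,\kappa]$. For $\alpha<1$, the limiting hit rates divided by $N$ are

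$$H_{\rm ARC}=\int f\pi_2,\qquad H_{\rm LRU}=\int f(1-e^{-f\theta_1}).$$

No online policy, even one that knows $f$, can exceed $H^*=\int_0^1f$.

**Theorem 3.** *The Zipf profile is wide if $0<\alpha\le1$ and $40\le\kappa<\infty$. For fixed $0<\alpha<1$, as $\kappa\to\infty$,*

$$H_{\rm ARC}/H^*\to1\qquad\text{and}\qquad H_{\rm LRU}/H^*\to0.$$

*Proof.* Put $G=1-e^{-\theta_2f}$ and $\psi=\theta_2fe^{-\theta_2f}$. Then $\int G=2$ and $G-\psi=q(G)$, where $q(G)=G+(1-G)\ln(1-G)$ is convex. Condition (1) says that the quantity

$$\int q(G)+\sup_{|S|\le2}\int_S\psi=\min_{\xi\ge0}\Big(2\xi+\int\max\{q(G),\,G-\xi\}\Big)\tag{14}$$

is less than 1.

Let $G_0$ correspond to $\alpha=1$ and $\kappa=40$. For any profile in the theorem, $G_0-G$ changes sign at most once, from positive to negative. So $G_0$ majorizes $G$. The last integrand in (14) is convex in $G$ and vanishes at 0. By the Hardy–Littlewood–Pólya inequality, it suffices to check $G_0$.

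For this profile $n(s)=40(1-e^{-s/40})+sE_1(s/40)$, where $E_1(z)=\int_z^\infty e^{-y}\,dy/y$. Thus $n(0.4)>2.01$, so $\theta_2<0.4$, and $\int q(G_0)=40(1-e^{-\theta_2/40})<0.4$. Also, $\psi$ is bounded by the nonincreasing function that equals $1/e$ on $(0,0.4]$ and $(0.4/x)e^{-0.4/x}$ beyond. Hence

$$\sup_{|S|\le2}\int_S\psi\le0.4\,\big(1/e+E_1(0.2)-E_1(1)\big)<0.55.$$

So (14) is less than $0.95$.

Now fix $\alpha<1$ and let $\kappa\to\infty$. The inequality $2\ge\kappa(1-e^{-\theta_2\kappa^{-\alpha}})$ gives $\theta_2=O(\kappa^{\alpha-1})$. For each fixed $X$,

$$H_{\rm LRU}\le\int_0^Xf(1-e^{-f\theta_1})\,dx+X^{-\alpha}\to X^{-\alpha}.$$

Therefore $H_{\rm LRU}\to0$.

For ARC, $1/\int f\le\sigma<\theta_2$, so $L=\ln(1/\sigma)$ equals $(1-\alpha)\ln\kappa+O(1)$. For fixed $x$,

$$\ln(u/v)=\tau x^{-\alpha}-L+O(1).$$

Take any subsequence along which $\tau/L\to x_0^\alpha$, with $x_0\in[0,\infty]$. Then $\pi_2\to1$ for $x<x_0$, and $\pi_2\to0$ for $x>x_0$. Since $\int\pi_2=1$, we have $x_0\le1$, so eventually $\tau\le2L$. For $x\ge X$,

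$$\pi_2\le u(1-v)/v\le2L\,\sigma^{1-2X^{-\alpha}}x^{-2\alpha}.$$

Because $1-\alpha>\max\{1-2\alpha,0\}$, the integral of this bound over $[X,\kappa]$ tends to 0 when $X$ is a large constant. Thus $\int\pi_2\to x_0$, which forces $x_0=1$. Fatou's lemma gives $\liminf H_{\rm ARC}\ge H^*$. ∎

## 5 Conclusions and Future Work

For large caches and independent requests with a wide, non-uniform profile, ARC finds the best division of its two lists and strictly beats LRU. The ratio of history sizes in its learning rate is what drives it to that division. The same ratio lets an adversary make ARC worse than LRU by a factor linear in the cache size.

We have not removed the wideness assumption. Some assumption is needed for strict improvement: if the catalog has at most $2N$ pages, then all of them eventually lie in $L_2$ and ARC coincides with LRU. We do not know whether ARC is asymptotically at least as good as LRU for every profile. Without (1), pages may survive longer in $L_1$ than in $L_2$, and the operator in (7) need not be positive.

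Two other questions remain. Does universality survive temporal locality, where the best division can give a constant share to each list? And does Theorem 2 have an analogue for CAR [BM04], whose directory depends on the adaptive parameter?

## References

[ADU71] A. V. Aho, P. J. Denning and J. D. Ullman. Principles of optimal page replacement. *J. ACM* 18(1), 1971.

[BCF+99] L. Breslau, P. Cao, L. Fan, G. Phillips and S. Shenker. Web caching and Zipf-like distributions: evidence and implications. *Proc. INFOCOM*, 1999.

[BM04] S. Bansal and D. S. Modha. CAR: Clock with adaptive replacement. *Proc. FAST*, 2004.

[CMN+15] M. E. Consuegra, W. A. Martinez, G. Narasimhan, R. Rangaswami, L. Shao and G. Vietri. Analyzing adaptive cache replacement strategies. arXiv:1503.07624.

[CTW02] H. Che, Y. Tung and Z. Wang. Hierarchical web caching systems: modeling, design and experimental results. *IEEE J. Sel. Areas Commun.* 20(7), 2002.

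[Fag77] R. Fagin. Asymptotic miss ratios over independent references. *J. Comput. Syst. Sci.* 14(2), 1977.

[GLM16] M. Garetto, E. Leonardi and V. Martina. A unified approach to the performance analysis of caching systems. *ACM TOMPECS* 1(3), 2016.

[GV17] N. Gast and B. Van Houdt. TTL approximations of the cache replacement algorithms LRU(m) and h-LRU. *Performance Evaluation* 117, 2017.

[Hal66] A. Halanay. *Differential Equations: Stability, Oscillations, Time Lags*. Academic Press, 1966.

[JNT17] B. Jiang, P. Nain and D. Towsley. On the convergence of the TTL approximation for an LRU cache under independent stationary request processes. arXiv:1707.06204.

[KLNP26] R. Kumar, R. Levin, J. Naor and D. Panigrahi. Stochastic caching via subset entropy. arXiv:2607.03947.

[MM03] N. Megiddo and D. S. Modha. ARC: A self-tuning, low overhead replacement cache. *Proc. FAST*, 2003.

[OOW93] E. J. O'Neil, P. E. O'Neil and G. Weikum. The LRU-K page replacement algorithm for database disk buffering. *Proc. SIGMOD*, 1993.

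[ST85] D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Commun. ACM* 28(2), 1985.

[vdG95] S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* 23(5), 1995.

[WDV26] Y. Wang, P. Desnoyers and B. Van Houdt. TTL approximations for a family of CLOCK-like cache replacement policies. arXiv:2611.24549.

[XNM+26] H. Xia, W. Nixon, B. D. Marthen, P. Bhandari and J. Yang. Learning-augmented heuristics: simple, yet smart, robust and interpretable cache eviction. arXiv:2608.27975.

## Appendix

The following is the algorithm of [MM03]. Initially $p=0$ and all lists are empty.

```
ARC(x):
  if x is in T1 or T2:
      move x to the front of T2
  else if x is in B1:
      p := min(N, p + max(1, b2/b1))
      REPLACE(x); move x to the front of T2
  else if x is in B2:
      p := max(0, p - max(1, b1/b2))
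      REPLACE(x); move x to the front of T2
  else:                                      (full miss)
      if t1 + b1 = N:
          if t1 < N: drop the last page of B1; REPLACE(x)
          else:      drop the last page of T1
      else if t1 + t2 + b1 + b2 >= N:
          if t1 + t2 + b1 + b2 = 2N: drop the last page of B2
          REPLACE(x)
      put x at the front of T1

REPLACE(x):
  if t1 >= 1 and (t1 > p or (x is in B2 and t1 = p)):
      move the last page of T1 to the front of B1
  else:
      move the last page of T2 to the front of B2
```
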